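# In-sample forecasting: how much of the past is needed to simulate the future exactly?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The super-simulation-algorithm of Lee, Mammen, Nielsen and Park fills the unobserved part of a run-off triangle with pseudo observations. We ask how many real observations are needed to produce $m$ pseudo observations that are a genuine i.i.d. sample from the unknown law of the future. We work in the multiplicative density model, with the logarithms of both factors in a known Hölder ball of order $\beta>0$. On the triangle, the worst-case total variation error can tend to zero if and only if the sample size is of larger order than $m^{1+1/(2\beta+1)}$. A sequential simulator can also have no error at all. The number of observations it reads necessarily has infinite mean at the uniform density, and we determine its optimal order in probability. This order is $m^{1+1/(2\beta+1)}$ for $\beta>1/2$, $m^{3/2}\log m$ for $\beta=1/2$, and $m^{2-\beta}$ for $\beta<1/2$. Thus exactness leaves the order of the cost unchanged precisely when $\beta>1/2$. The extra cost disappears if exactness is required only for a bounded number of densities. The results extend to convex support sets whose sections shrink at a power rate.

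## 1. Introduction

Martínez-Miranda et al. (2013), Mammen et al. (2015) and Lee et al. (2015) developed forecasting methods for a density $f(x,y)=f_1(x)f_2(y)$ on the unit square that is sampled only on a subset $I$. Typically $X$ is the time at which a claim or a life begins, $Y$ is a delay, and $I$ is the run-off triangle $\{x+y\le 1\}$. The product structure determines the density on the complement $\tilde I$, which represents the future.

Lee et al. (2018) proposed to compute such forecasts by simulation. Their Algorithm S draws pseudo observations in $\tilde I$ from a current fit, pools them with the data, and refits. Its attraction is that the pooled sample can be handed to a method designed for complete i.i.d. data. The pseudo observations, however, come from an estimate, so the guarantees of that method do not automatically carry over. This suggests a question. *Can one make pseudo observations that really are an i.i.d. sample from the unknown law of the future, and how much of the past does it take?*

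We answer this question when $\log f_1$ and $\log f_2$ belong to a known Hölder ball of order $\beta$. The set $I$ is convex, and its thinnest sections shrink like the power $\alpha\in(0,1]$ of the distance to an edge of the square. The triangle has $\alpha=1$. Put

$$
a_m=m^{1+\alpha/(2\beta+1)},\qquad
b_m=\begin{cases} m^{1+\alpha/(2\beta+1)}, & \beta>1/2,\\ m^{1+\alpha/2}(\log m)^{\alpha}, & \beta=1/2,\\ m^{1+\alpha(1-\beta)}, & \beta<1/2.\end{cases}
\tag{1.1}
$$

We show that $a_m$ is the critical sample size for simulating $m$ future observations with vanishing total variation error. For simulating them exactly, the critical sample size is $b_m$.

When $\beta\le1/2$ we have $b_m/a_m\to\infty$. This gap cannot be detected by comparing two densities, or any bounded number of them. Our lower bound uses an alternative density that is chosen after the simulated sample has been seen. The matching algorithm protects itself against such alternatives by inspecting its own output.

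Section 2 reviews earlier work, and Section 3 explains the rates on the triangle. The algorithm is given in Section 4 and the theorems in Section 5. Section 6 discusses their limits. The Appendix contains the proofs.

## 2. Simulation of un-observed mass

Filling in missing mass goes back to the self-consistency algorithms of Efron (1967) and Turnbull (1976). Filling it in by random draws leads to stochastic EM, see Nielsen (2000). These methods, like Algorithm S, aim at an estimator, and they do not control the joint law of the imputed points. The difficulty caused by the corners of a truncation region is familiar from Woodroofe (1985).

Turning a sample from one unknown law into an approximate sample from another is the subject of the deficiency of Le Cam (1964). Recent constructions include those of Lou et al. (2024) and the sample amplification of Axelrod et al. (2020). The latter mixes real and synthetic points, as we do.

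Exact simulation from an unknown law is the subject of Bernoulli factories, see Keane and O'Brien (1994) and Nacu and Peres (2005). The closest work to ours is Fotakis et al. (2020). They recover exact samples from a truncated product law on the Boolean cube, at finite expected cost, under a condition that keeps every coordinate sufficiently visible. Our reuse of coordinates from rectangles inside $I$ is a continuous version of their device. Fotakis et al. (2022) sample exactly from a finite law using pairwise comparisons. Li and Liu (2026) study the expected cost per copy of producing one experiment from another by sequential sampling.

Our problem is nonparametric, and visibility vanishes at the corners. The expected cost is infinite even for one copy, and the typical cost is superlinear in $m$. We know of no earlier determination of either rate in (1.1) for this problem.

Two tools are borrowed. Lemma A.3 adapts the series construction of Keane and O'Brien (1994). Lemma A.1 is a standard dyadic bound for empirical processes over Hölder balls, see Dudley (1969) and Kloeckner (2020). Smoothness $1/2$ is also critical for the equivalence of density estimation and white noise (Nussbaum, 1996; Brown and Zhang, 1998). That threshold concerns approximate simulation, whereas here the approximate problem has no threshold.

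## 3. An illustrative example

This section is an informal guide and is not used in the proofs. Let $I$ be the triangle. Among observations with $X\le1-\delta$ and $Y\le\delta$, the values of $X$ are exact draws from $f_1$ conditioned on $[0,1-\delta]$. Collecting $m$ of them takes about $m/\delta$ observations.

A genuine sample of size $m$ also has about $k=m\delta$ points in $(1-\delta,1]$, and these must be invented. Polynomial extrapolation determines $\log f_1$ there up to a remainder of size $\delta^\beta$. A fixed remainder changes the log-likelihood of the invented points by about $\delta^\beta\sqrt k$. Keeping this bounded gives $a_m$.

An exact simulator must be correct for all remainders at once, including the one that fits the invented points worst. This replaces $\sqrt k$ by the size of an empirical process over a Hölder ball,

$$
e(k)=\begin{cases}\sqrt k,&\beta>1/2,\\ \sqrt k\,\log k,&\beta=1/2,\\ k^{1-\beta},&\beta<1/2.\end{cases}
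\tag{3.1}
$$

Keeping $\delta^\beta e(k)$ bounded gives $b_m$.

| $\beta$ | $1/4$ | $1/2$ | $1$ | $2$ |
|---|---|---|---|---|
| approximate | $m^{5/3}$ | $m^{3/2}$ | $m^{4/3}$ | $m^{6/5}$ |
| exact | $m^{7/4}$ | $m^{3/2}\log m$ | $m^{4/3}$ | $m^{6/5}$ |

*Table 3.1. Critical sample sizes for $m$ future observations when $\alpha=1$.*

The table also covers the doubly truncated parallelogram of the mesothelioma data in Lee et al. (2018). There no single rectangle reaches across the support, and the algorithm uses a ladder of rectangles.

## 4. An exact simulation algorithm

Let $\ell$ be the largest integer strictly below $\beta$. For a function on $[0,1]$ put

$$
\|g\|_\beta=\max_{i\le \ell}\|g^{(i)}\|_\infty+\sup_{s\ne t}\frac{|g^{(\ell)}(s)-g^{(\ell)}(t)|}{|s-t|^{\beta-\ell}} .
$$

Fix $\beta,M>0$. Let $\mathcal F$ be the class of products $f=f_1f_2$ of probability densities on $[0,1]$ with $\|\log f_j\|_\beta\le M$. It is compact in the supremum norm. The data are i.i.d. from $P_f$, the law of $f$ conditioned on $I$.

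Write $I_2(x)=\{y:(x,y)\in I\}$ and $I_1(y)=\{x:(x,y)\in I\}$, and let mes denote Lebesgue measure. The letters $c,C$ denote positive constants that may change from line to line. We assume the following.

**(B1)** The set $I\subset[0,1]^2$ is compact and convex. For some $\alpha\in(0,1]$, we have $\operatorname{mes}I_j(u)\ge c\min(u,1-u)^\alpha$ for $u\in[0,1]$ and $j=1,2$.

We describe the construction for the $X$-coordinate. Take a small constant $\eta>0$ that depends only on $I$. Cut $[0,1]$ at the points $(1-\eta)^j/2$, $0\le j\le J$, and at their mirror images about $1/2$. Put

$$
\delta=(1-\eta)^J/2,\qquad k=m\delta,\qquad r=2J.
$$

From left to right, the cells are $B_0=[0,\delta]$, the inner cells $B_1,\dots,B_r$, and $B_{r+1}=[1-\delta,1]$. For an inner cell let $d_i$ be its distance from $\{0,1\}$, so that $\operatorname{mes}B_i\asymp d_i$.

We check in Section A.1 that there are intervals $C_i$ with

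$$
(B_i\cup B_{i+1})\times C_i\subset I,\qquad \operatorname{mes}C_i\ge c\,d_i^\alpha,\qquad 1\le i<r .
\tag{4.1}
$$

Set $C_r=C_{r-1}$. Writing $g(B)=\int_Bg$, define

$$
\theta_i(g)=\log\frac{g(B_{i+1})}{g(B_i)},\qquad v_i=(md_i)^{1/2}(d_i/\delta)^{\alpha/4}.
$$

There is a constant $C_0$ such that $|\theta_i(g)|\le C_0$ for $1\le i<r$ whenever $\|\log g\|_\beta\le M$.

**Algorithm E.** Choose $T\ge1$, and form four subsamples of $\lfloor n/4\rfloor$ observations each.

1. *Fit.* Let $N_i$ and $N_i'$ count the points of the first subsample in $B_i\times C_i$ and $B_{i+1}\times C_i$. Let $\hat\theta_i$ be $\log(N_i'/N_i)$ clipped to $[-C_0,C_0]$, or $0$ if a count vanishes. Choose $\hat f_1$ to minimise $\sum_{1\le i<r}v_i|\theta_i(g)-\hat\theta_i|$ over densities with $\|\log g\|_\beta\le M$.

2. *Simulate.* Draw $m$ independent points from $\hat f_1$.

3. *Exchange.* Replace each point in an inner cell $B_i$ by the $X$-value of the next unused observation of the second subsample in $B_i\times C_i$. Abort if these run out. Call the resulting points $z_1,\dots,z_m$.

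4. *Inspect.* Let $\nu(B)=\#\{t:z_t\in B\}-m\hat f_1(B)$, and put
$$
G_0(g)=\int_{B_0}g(x/\delta)\,d\nu,\qquad G_1(g)=\int_{B_{r+1}}g((1-x)/\delta)\,d\nu .
$$
Abort unless, for all $1\le i\le r$, $0\le j\le\ell$ and $a=0,1$,
$$
|\nu(B_i)|\le Tv_i,\qquad |G_a(s\mapsto s^j)|\le T\sqrt k,\qquad \sup_{\|g\|_\beta\le1}|G_a(g)|\le Te(k).
\tag{4.2}
$$

5. *Pair.* Repeat steps 1–4 for $Y$ with the other two subsamples, and pair the two lists. Return the pairs with probability $\Gamma^{-2}$, where $\Gamma>1$ is given in Lemma A.2. Otherwise abort.

6. *Complete.* After any abort, use fresh observations to return a draw from the residual law of Lemma A.3.

Step 1 involves no measurability problem, since $\hat\theta$ takes finitely many values. Steps 1–3 suffice for approximate simulation. Steps 4 and 5 ensure that no configuration is returned more often than it should be, whatever $f\in\mathcal F$ is true. Step 6 supplies the missing probability.

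## 5. Asymptotic theory

Let $S\subset[0,1]^2$ be the measurable region to be forecast, with sections $S_2(x)$. Let $Q_f$ be the law of $f$ conditioned on $S$. The next condition says that the exponent in (B1) is attained at an edge that matters for $S$.

**(B2)** For all $x$ near $1$, we have $\operatorname{mes}I_2(x)\le C(1-x)^\alpha$ and $\operatorname{mes}S_2(x)\ge c$.

For the triangle and the parallelogram, (B1) and (B2) hold with $\alpha=1$. The region $S$ may be the whole square, the whole future $\tilde I$, or the next calendar year.

Let $\Delta(n,m)$ be the infimum, over randomised functions $Z$ of $n$ observations, of

$$
\sup_{f\in\mathcal F}\operatorname{TV}\big(\text{law of }Z\text{ under }f,\ Q_f^{m}\big).
$$

Here TV is the total variation distance and $Q_f^m$ is the $m$-fold product. In the theorems $m\to\infty$ and $n=n(m)$.

**Theorem 5.1.** *Assume (B1) and (B2). Then $\Delta(n,m)\to0$ if and only if $n/a_m\to\infty$.*

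On the triangle with $\beta=2$, the number of asymptotically genuine pseudo observations can therefore be any $o(n^{5/6})$, and no larger. Algorithm S uses a number of order $n$. No method can make that many genuine uniformly over $\mathcal F$.

An *exact simulator* reads observations one at a time and may use independent randomisation. For every $f\in\mathcal F$, it stops after an almost surely finite number $N$ of observations, and its output has law $Q_f^m$. Put

$$
\pi(n,m)=\inf_{\text{exact simulators}}\ \sup_{f\in\mathcal F}\mathbb P_f(N>n).
$$

There is also a version for a fixed data set. A *conservative simulator* uses $n$ observations, may abstain, and satisfies

$$
\mathbb P_f(\text{it answers and } Z\in E)\le Q_f^m(E)\quad\text{for all events }E\text{ and all }f\in\mathcal F .
\tag{5.1}
$$

Thus the probability that it answers and a subsequent test or confidence statement errs is at most the error probability under genuine sampling. Let $\pi'(n,m)$ be the infimum of the worst-case abstention probability over conservative simulators. An exact simulator that is cut off at time $n$ is conservative. Replacing abstention by an arbitrary output then shows that $\Delta\le\pi'\le\pi$.

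Our main result is the following.

**Theorem 5.2.** *Assume (B1) and (B2). Exact simulators exist for every $m$, and*

$$
\pi(n,m)\to0\iff n/b_m\to\infty,\qquad\qquad \pi(n,m)\to1\iff n/b_m\to0 .
$$

*Both equivalences also hold for $\pi'$. If $n/b_m\to0$, the probability that a conservative simulator answers tends to zero at every fixed $f\in\mathcal F$ with $\|\log f_1\|_\beta<M$.*

The next theorem shows that no argument with a bounded number of hypotheses can give the lower bound $b_m$ when $\beta\le1/2$. This includes all two-point Kullback–Leibler bounds.

**Theorem 5.3.** *Assume (B1) and (B2). Let $\mathcal F_m\subset\mathcal F$ be finite sets of bounded cardinality. If $n/a_m\to\infty$, there are simulators that are exact on $\mathcal F_m$ and satisfy $\sup_{f\in\mathcal F_m}\mathbb P_f(N>n)\to0$.*

Finally, we explain why the cost is measured in probability.

**Theorem 5.4.** *Assume (B1) and (B2). For every $\beta>0$, every $m\ge1$ and every exact simulator, $\mathbb E_fN^{1/(1+\alpha)}=\infty$ at each $f\in\mathcal F$ with $\|\log f_1\|_\beta<M$.*

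On the triangle, even one exact draw from the future has $\mathbb E_f\sqrt N=\infty$ at these densities, however large $\beta$ is.

## 6. Concluding remarks

Under (B1) and (B2), a method for complete i.i.d. data can be applied to truncated data with its guarantees intact, provided the sample size is reduced as in (1.1). At the threshold $n=a_m$, the usual density estimation rate $m^{-\beta/(2\beta+1)}$ becomes $n^{-\beta/(2\beta+1+\alpha)}$. This is the rate known for regression at a point where the design density vanishes to order $\alpha$ (Gaïffas, 2005). The larger rate $b_m$ for $\beta\le1/2$ comes from exactness alone.

We have determined orders and not constants. The simulator must know $\beta$ and $M$. Step 6 is an existence construction, and we make no claim about computing time. Adaptation to unknown smoothness and the extension to operational time remain open.

## Appendix

### A.1. Analysis of Algorithm E

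Constants in this subsection depend only on $I$, $\beta$ and $M$.

*Proof of (4.1).* Write $I_2(x)=[l(x),u(x)]$ and $w=u-l$. The function $l$ is convex, $u$ is concave, and both take values in $[0,1]$. For $0<x\le1/2$ we therefore have $w(x)\ge2xw(1/2)$ and $l(x)-l(0)\le x$. For $x'=(1-s)x$ with $0\le s\le2\eta$, concavity gives

$$
u(x)-u(x')\le s\{u(x)-u(0)\}\le s\{w(x)+l(x)-l(0)\}\le C\eta\,w(x).
$$

The same bound holds for $l(x')-l(x)$. For small $\eta$, the section $I_2(x')$ thus contains the middle half of $I_2(x)$. The argument is symmetric about $1/2$. Take $C_i$ to be the middle half of $I_2(x)$, where $x$ is the point of the closure of $B_i\cup B_{i+1}$ nearest to $1/2$. Then (B1) gives (4.1). ∎

**Lemma A.1.** *Let $\xi_1,\dots,\xi_{n'}$ be i.i.d. on $[0,1]$ with density $p$. Suppose that $n'p\le C_1k'/\delta$ on $[0,\delta]$, where $k'\ge3$. Let $G(g)$ be the centred sum of the variables $g(\xi_t/\delta)1\{\xi_t\le\delta\}$. Then*

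$$
\mathbb E\sup_{\|g\|_\beta\le1}|G(g)|\le Ce(k'),
$$

*where $C$ depends only on $C_1$ and $\beta$.*

*Proof.* Put $b=\min(\beta,1)$ and $j_*=\lfloor\log_2k'\rfloor$. Let $g_j$ be the step function that agrees with $g$ at the left endpoint of each dyadic interval of length $2^{-j}$. Then $|g_0|\le1$ and $|g-g_j|\le2^{-jb}$.

Each dyadic interval $D$ of level $j$ satisfies $\mathbb E|G(1_D)|\le C(k'2^{-j})^{1/2}$. Telescope up to level $j_*$, and bound $G(g-g_{j_*})$ through the number of points in $[0,\delta]$. The expected supremum is at most

$$
C\sqrt{k'}\sum_{j=0}^{j_*}2^{j(1/2-b)}+C(k')^{1-b}\le Ce(k').\qquad∎
$$

Define

$$
\varepsilon_1=\Big(\frac m{n\delta^\alpha}\Big)^{1/2},\qquad \varepsilon_2=\delta^\beta e(k),\qquad\varepsilon=\varepsilon_1+\varepsilon_2,
$$

and write $f^{\otimes m}$ for the density of $m$ complete observations. Call a function $\varphi(f,z)$ *regular* if it is measurable in $z$ and uniformly continuous in $f$, uniformly in $z$.

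**Lemma A.2.** *Assume (B1). Suppose that $k\ge3$ and that $\delta$ and $\varepsilon_1$ are below a small constant. The following hold for all $f\in\mathcal F$.*

*(i) Run steps 1–3 for both coordinates and pair the lists, with an arbitrary output after an abort. The result is within $C(\varepsilon_1+\delta^\beta\sqrt k)$ of $f^{\otimes m}$ in total variation.*

*(ii) Run steps 1–4 for both coordinates. The probability of an abort is at most $C(T^{-1}+\varepsilon_1^2)$. The pairs have a regular sub-probability density $q_f$ such that, for all $z$,*

$$
q_f(z)\le\Gamma f^{\otimes m}(z),\qquad\text{where }\Gamma=\exp\{C(T\varepsilon+T^2\varepsilon^2)\}.
$$

*Proof.* The two coordinates use independent data, so it suffices to treat one of them.

*The fit.* Let $\|\xi\|_*=\inf\{s>0:\mathbb E\exp(\xi^2/s^2)\le2\}$ be the sub-Gaussian norm. By (4.1), the counts $N_i$ and $N_i'$ are binomial with means at least $cnd_i^{1+\alpha}$, and $\mathbb EN_i'/\mathbb EN_i=e^{\theta_i(f_1)}$. The Chernoff bound gives

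$$
\mathbb P\big(|\hat\theta_i-\theta_i(f_1)|>t\big)\le4\exp(-ct^2nd_i^{1+\alpha})
$$

for $0<t\le2C_0$. For larger $t$ the probability is zero. Hence $\|\hat\theta_i-\theta_i(f_1)\|_*\le C(nd_i^{1+\alpha})^{-1/2}$.

Put $W=\sum_iv_i|\theta_i(\hat f_1)-\theta_i(f_1)|$. The choice of $\hat f_1$ gives $W\le2\sum_iv_i|\hat\theta_i-\theta_i(f_1)|$. Since the $d_i$ form two geometric sequences,

$$
\|W\|_*\le C\varepsilon_1\sum_i(\delta/d_i)^{\alpha/4}\le C\varepsilon_1 .
\tag{A.1}
$$

Let $u_*=\log\{\hat f_1(B_J)/f_1(B_J)\}$, and put $u_i=\log\{\hat f_1(B_i)/f_1(B_i)\}-u_*$ for $1\le i\le r$. Then $|u_i|$ is at most the sum of $|\theta_j(\hat f_1)-\theta_j(f_1)|$ over the links between the central cell $B_J$ and $B_i$. The weights $v_i$ decrease geometrically away from the centre. Changing the order of summation gives

$$
\sum_{i=1}^rv_i|u_i|\le CW .
\tag{A.2}
$$

*The end cells.* Let $h=\log(\hat f_1/f_1)-u_*$. Write $h(\delta s)=h^P(s)+h^R(s)$, where $h^P$ is the Taylor polynomial of degree $\ell$ at zero. Then $\|h^R\|_\beta\le C\delta^\beta$, and $|h^R|\le C\delta^\beta$ on $[0,(1-\eta)^{-2\ell-1}]$.

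By the mean value theorem for integrals, $h$ takes the value $u_i$ somewhere in the closure of $B_i$. The points obtained for $i=1,3,\dots,2\ell+1$, divided by $\delta$, lie in the interval just mentioned and are at least $\eta$ apart. Now use Lagrange interpolation, (A.2) and $v_i\ge\sqrt k$. Every coefficient of $h^P$ is bounded in absolute value by

$$
C(W/\sqrt k+\delta^\beta).
\tag{A.3}
$$

The same argument applies to $B_{r+1}$.

*The law after the exchange.* Define a probability density $\tilde f_1$ by

$$
\tilde f_1=\hat f_1\ \text{ on }B_0\cup B_{r+1},\qquad \tilde f_1=f_1\,\hat f_1(B_i)/f_1(B_i)\ \text{ on each inner cell }B_i .
$$

Condition on which of the disjoint rectangles $B_i\times C_i$, if any, contains each observation of the second subsample. The $X$-values in these rectangles are then independent, with the laws of $f_1$ conditioned on the respective cells. So, given the fit, step 3 with an unlimited supply would produce an i.i.d. sample from $\tilde f_1$.

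The supply in $B_i\times C_i$ has mean $\mu_i\ge cnd_i^{1+\alpha}$. The demand has conditional mean at most $Cmd_i$. Compare both with $\mu_i/2$, using the inequalities of Chebyshev and Markov. The probability of a shortage is at most

$$
C\sum_i(1+md_i)/\mu_i\le C\varepsilon_1^2 .
\tag{A.4}
$$

The function $H=\log(\tilde f_1/f_1)-u_*$ equals $u_i$ on $B_i$ and $h$ on the end cells, and $|H|\le4M$. Let $\operatorname{Var}_t$ denote variance under the density proportional to $f_1e^{tH}$. The Kullback–Leibler divergence satisfies

$$
\operatorname{KL}(\tilde f_1,f_1)=\int_0^1t\operatorname{Var}_t(H)\,dt\le C\int_0^1 H(x)^2dx .
$$

By (A.2) and (A.3),

$$
m\operatorname{KL}(\tilde f_1,f_1)\le C(W^2+k\delta^{2\beta}).
\tag{A.5}
$$

Pinsker's inequality, (A.1) and (A.4) prove (i).

*The inspection.* Consider an i.i.d. sample from $\tilde f_1$. By Chebyshev's inequality, the first group of conditions in (4.2) fails with probability at most $CT^{-2}\sum_i(\delta/d_i)^{\alpha/2}\le CT^{-2}$. The second group fails with probability at most $CT^{-2}$. By Lemma A.1, the third fails with probability at most $C/T$. Together with (A.4), this bounds the probability of an abort.

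Let $n_i(z)$ be the number of the $z_t$ in $B_i$. The sub-density of the list that survives step 4 is

$$
q_{f,1}(z)=\mathbb E_f\Big[\prod_t\tilde f_1(z_t)\,1\{(4.2)\text{ holds}\}\Big]\;\mathbb P_f\big(\text{the supply for }B_i\text{ is at least }n_i(z)\text{ for all }i\big).
$$

The expectation is a finite sum over the values of $\hat\theta$. For a fixed value, the indicator does not depend on $f$, and $\tilde f_1$ is Lipschitz in $f_1$. The law of the data is Lipschitz in $f$ in total variation. Hence $q_{f,1}$ is regular.

If $z$ satisfies (4.2), then (A.2), (A.3) and the bound on $h^R$ give

$$
\Big|\sum_tH(z_t)-m\int H\tilde f_1\Big|\le CT(W+\varepsilon_2).
$$

The left side is unchanged when a constant is added to $H$. Combining this with (A.5), we get for every $z$

$$
\frac{q_{f,1}(z)}{\prod_tf_1(z_t)}\le\mathbb E_f\exp\{C(W^2+\varepsilon_2^2)+CT(W+\varepsilon_2)\}.
\tag{A.6}
$$

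Let $s$ be the last bound in (A.1). Jensen's inequality gives $\mathbb E\exp(aW^2/s^2)\le2^a$ for $0\le a\le1$. With $b=\min(Ts,1/2)$ we have

$$
CTW\le bW^2/s^2+C^2(Ts+2T^2s^2)/4 .
$$

For small $\varepsilon_1$ we may take $a=Cs^2+b\le1$. The right side of (A.6) is then at most $\exp\{C(T\varepsilon+T^2\varepsilon^2)\}$. This proves (ii). ∎

**Lemma A.3.** *Assume (B1), and let $\mathcal F'\subset\mathcal F$ be closed. Suppose that a procedure uses $n$ observations and either aborts or returns $m$ pairs. Suppose that the pairs have a regular sub-density $q_f\le\vartheta f^{\otimes m}$ for all $f\in\mathcal F'$, where $\vartheta<1$. Then there is a simulator with output density $f^{\otimes m}$ for all $f\in\mathcal F'$, which stops by time $n$ whenever the procedure does not abort.*

*Proof.* We first show that $f\mapsto P_f$ is injective. If $P_f=P_{f'}$, then $f_1(x)/f_1'(x)$ is a constant multiple of $f_2'(y)/f_2(y)$ on the interior of $I$. Both ratios are therefore locally constant on $(0,1)$, and so they equal one.

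By compactness, $f$ is a uniformly continuous function of the distribution function of $P_f$. Let $\check f$ be the member of a finite net of $\mathcal F'$ for which this distribution function is closest to the empirical one. Taking a fine net and a large sample, we obtain a uniformly consistent estimator.

Next let $\varphi_0$ be regular with values in $[a,1-a]$, where $0<a<1/2$. We construct a coin with success probability $\varphi_0(f,z)$. Given a regular $\varphi_j$ with values in $[a,1-a]$, define

$$
\chi_j=\frac{\varphi_j-a/2}{1-a}\in[0,1],\qquad \bar\chi_j(f,z)=\mathbb E_f\chi_j(\check f,z),\qquad \varphi_{j+1}=\frac{\varphi_j-(1-a)\bar\chi_j}{a}.
$$

Then $\varphi_{j+1}$ is regular and equals $1/2+(1-a)(\chi_j-\bar\chi_j)/a$. Choose the net and the sample size at stage $j$ so that its values again lie in $[a,1-a]$. Iteration gives

$$
\varphi_0=\sum_{j\ge0}(1-a)a^j\bar\chi_j .
$$

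To toss the coin, draw $j$ with probability $(1-a)a^j$ and compute the stage-$j$ estimator from fresh data. Declare success with probability $\chi_j(\check f,z)$.

Apply this construction to $\varphi_0=(f^{\otimes m}-q_f)/(2e^{2mM})$. This function is at most $1/2$ and is bounded away from zero. After an abort, propose uniform points $z\in[0,1]^{2m}$ until the coin accepts one. The procedure terminates almost surely, and the accepted point has the residual density $(f^{\otimes m}-q_f)/(1-\int q_f)$. An abort has probability $1-\int q_f$, so the overall output has density $f^{\otimes m}$. ∎

*Passing from the square to $S$.* By (B2), $\inf_{f\in\mathcal F}\int_Sf>0$. For a suitable constant $C$, a complete sample of size $\lceil Cm\rceil$ therefore contains $m$ points of $S$ with probability $1-o(1)$, uniformly in $f$. Return the first $m$ of them. An exact simulator can be rerun on fresh data until there are enough, and the output then has law $Q_f^m$.

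Replacing $m$ by $\lceil Cm\rceil$ changes $a_m$ and $b_m$ by bounded factors. Hence it suffices to prove the upper bounds for $S=[0,1]^2$.

### A.2. Proof of Theorem 5.1

Suppose that $n/a_m\to\infty$. Fix $R>0$, and let $\delta$ be the largest number $(1-\eta)^J/2$ not exceeding $Rm^{-1/(2\beta+1)}$. Then $\varepsilon_1\to0$ and $k\to\infty$. Lemma A.2(i) gives $\limsup\Delta\le CR^{\beta+1/2}$. Now let $R\to0$.

The following setting is used for all the lower bounds. Reflect the $x$-axis, so that the edge in (B2) is $x=0$. Fix $f\in\mathcal F$ with $\|\log f_1\|_\beta<M$. Constants may now depend on $f$ and $S$. Let $p_I$ and $p_S$ be the densities of $X$ under $P_0=P_f$ and $Q_0=Q_f$. For small $\delta$,

$$
p_I\le C\delta^\alpha,\qquad c\le p_S\le C\qquad\text{on }[0,\delta].
\tag{A.7}
$$

Write $P_h$ and $Q_h$ for the laws obtained when $f_1$ is replaced by the density proportional to $f_1e^h$. This perturbation stays in $\mathcal F$ if $\|h\|_\beta$ is small enough.

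Fix a nonzero $C^\infty$ function $\psi\ge0$ with compact support in $(0,1)$. For a small constant $c_1$, the function $h=c_1\delta^\beta\psi(\cdot/\delta)$ is an admissible perturbation. By (A.7),

$$
\operatorname{TV}(P_0,P_h)\le C\delta^{\beta+1+\alpha},\qquad \operatorname{KL}(P_0,P_h)\le C\delta^{2\beta+1+\alpha}.
$$

Subadditivity and Pinsker's inequality give

$$
\operatorname{TV}(P_0^n,P_h^n)\le C\delta^\beta\min\{n\delta^{1+\alpha},(n\delta^{1+\alpha})^{1/2}\}.
\tag{A.8}
$$

Suppose that $n\le Ka_m$ along a subsequence. Take $\delta=Rm^{-1/(2\beta+1)}$ with $R\le1$. The right side of (A.8) is at most $CK^{1/2}R^{\beta+(1+\alpha)/2}$.

Under $Q_0^m$, the statistic $\sum_t\psi(X_t/\delta)$ has variance $\sigma^2\asymp m\delta\to\infty$. Under $Q_h^m$, its variance is $\sigma^2(1+o(1))$, and its mean is larger by $c_1\delta^\beta\sigma^2(1+o(1))$. The central limit theorem gives $\liminf\operatorname{TV}(Q_0^m,Q_h^m)\ge cR^{\beta+1/2}$.

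Randomisation does not increase total variation, so

$$
2\Delta(n,m)\ge\operatorname{TV}(Q_0^m,Q_h^m)-\operatorname{TV}(P_0^n,P_h^n).
$$

For small $R$, the right side is bounded away from zero along the subsequence. ∎

### A.3. Proof of Theorem 5.2

Existence for every $m$ follows from Lemma A.3 with $q_f=0$.

For the rates, define $\delta_m$ and $\rho(R)$ as follows.

| | $\beta>1/2$ | $\beta=1/2$ | $\beta<1/2$ |
|---|---|---|---|
| $\delta_m$ | $m^{-1/(2\beta+1)}$ | $(\sqrt m\log m)^{-1}$ | $m^{\beta-1}$ |
| $\rho(R)$ | $R^{\beta+1/2}$ | $R/2$ | $R$ |

Then $b_m=m\delta_m^{-\alpha}$. For fixed $R>0$, $\delta=R\delta_m$ and $k=m\delta$, we have

$$
k\to\infty,\qquad\delta^\beta e(k)\to\rho(R),\qquad k\delta^{2\beta}\to R^{2\beta+1}1\{\beta>1/2\}.
\tag{A.9}
$$

Since $\pi'\le\pi$, we prove upper bounds for $\pi$ and lower bounds for $\pi'$.

*Upper bounds.* After step 5 the sub-density is at most $\Gamma^{-1}f^{\otimes m}$. Lemmas A.2 and A.3 give

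$$
1-\pi(n,m)\ge(1-C/T-C\varepsilon_1^2)\exp\{-C(T\varepsilon+T^2\varepsilon^2)\}.
\tag{A.10}
$$

Take the largest admissible $\delta\le R\delta_m$. Then $\varepsilon_1^2\le CR^{-\alpha}b_m/n$ and $\limsup\varepsilon_2\le\rho(R)$.

If $n/b_m\to\infty$, let $m\to\infty$, then $R\to0$, then $T\to\infty$. This gives $\pi\to0$. If $n/b_m$ is bounded away from zero along a subsequence, take $R$ and $T$ large and fixed. Then (A.10) keeps $\pi$ away from one along that subsequence.

*A change of measure chosen by the output.* Use the setting of (A.7). Consider a conservative simulator with output $Z$, and let $D$ be the event that it answers. Let

$$
L_h=\frac{dP_h^n}{dP_0^n},\qquad\Lambda_h=\frac{dQ_h^m}{dQ_0^m}.
$$

Let $\hat h(z)$ be any measurable choice from a finite set of admissible perturbations. By (5.1),

$$
\mathbb E_0\Big[1_D\frac{L_{\hat h(Z)}}{\Lambda_{\hat h(Z)}(Z)}\Big]
=\sum_h\mathbb E_h\Big[\frac{1_D1\{\hat h(Z)=h\}}{\Lambda_h(Z)}\Big]
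\le\sum_hQ_0^m(\hat h=h)=1 .
\tag{A.11}
$$

The bound does not depend on the number of perturbations. Summing over the regions where each alternative is selected is familiar from Shtarkov (1987).

*The perturbations.* Suppose that $n\le Kb_m$. Put $\delta=R\delta_m$, $k=m\delta$ and $\gamma=KR^\alpha$, so that $n\delta^{1+\alpha}\le\gamma k$. We will always choose the constants so that $\gamma\le1$.

For $\beta>1/2$, let $\mathcal G=\{\psi,-\psi\}$. For $\beta\le1/2$, let $\mathcal G$ consist of all the functions

$$
g=\sum_{0\le j\le\log_2k}2^{-j\beta}\sum_{i=0}^{2^j-1}\pm\psi_{ji},\qquad\psi_{ji}(s)=\psi(2^js-i).
$$

These functions are uniformly bounded. Extended by zero, they satisfy

$$
|g(s)-g(t)|\le C\sum_j2^{-j\beta}\min(1,2^j|s-t|)\le C|s-t|^\beta .
$$

In both cases, $h_g=-c_1\delta^\beta g(\cdot/\delta)$ is admissible for all $g\in\mathcal G$ when $c_1$ is small.

Let $G_S(g)$ be the sum of $g(X/\delta)$ over the output, centred by its mean under $Q_0^m$. Let $G_I(g)$ be the corresponding sum over the data, centred under $P_0^n$. Jensen's inequality gives

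$$
-\log\Lambda_{h_g}\ge c_1\delta^\beta G_S(g).
$$

For $|h|\le1$ we have $\log\int e^hp_I\le\int(h+h^2)p_I$. Hence (A.7) gives $\log L_{h_g}\ge-V$ for all $g\in\mathcal G$, where

$$
V=c_1\delta^\beta\max_{\mathcal G}|G_I|+C\gamma k\delta^{2\beta}.
$$

Put $U=c_1\delta^\beta\max_{\mathcal G}G_S$, and let $\hat h$ correspond to a maximiser. Then $L_{\hat h}/\Lambda_{\hat h}\ge e^{U-V}$. By (A.11), Markov's inequality and (5.1), for every $t>0$,

$$
\mathbb P_0(D)\le e^{-t}+Q_0^m(U<2t)+P_0^n(V>t).
\tag{A.12}
$$

*The sizes of $U$ and $V$.* The constants below do not depend on $R$ or $K$. Lemma A.1 with $k'=\gamma k$, together with $e(\gamma k)\le\gamma^{1/2}e(k)$, gives for large $m$

$$
\mathbb EV\le C\gamma^{1/2}\delta^\beta e(k)+C\gamma k\delta^{2\beta}.
\tag{A.13}
$$

If $\beta>1/2$, then $U=c_1\delta^\beta|G_S(\psi)|$. Under $Q_0^m$, the variable $G_S(\psi)$ is asymptotically normal with variance of order $k$.

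If $\beta\le1/2$, then

$$
U=c_1\delta^\beta\sum_j2^{-j\beta}\sum_i|G_S(\psi_{ji})| .
$$

Under $Q_0^m$, the variable $G_S(\psi_{ji})$ has variance $\sigma_{ji}^2\asymp k2^{-j}$, and $k2^{-j}\ge1$. Its fourth moment is at most $3\sigma_{ji}^4+C\sigma_{ji}^2\le C\sigma_{ji}^4$. Hölder's inequality gives $\mathbb E|G_S(\psi_{ji})|\ge c\sigma_{ji}$. Consequently

$$
\mathbb EU\ge c\delta^\beta\sqrt k\sum_{0\le j\le\log_2k}2^{j(1/2-\beta)}\ge c\delta^\beta e(k).
$$

Resampling one point changes $U$ or $V$ by at most $C\delta^\beta$. There is no change unless the old or the new point has $X\le\delta$. By the Efron–Stein inequality, both variances are at most $Ck\delta^{2\beta}$, which tends to zero by (A.9). For $\beta\le1/2$ we therefore have constants $c_2,C_2>0$ with

$$
Q_0^m(U\ge c_2R)\to1,\qquad P_0^n(V\le C_2\gamma^{1/2}R)\to1 .
\tag{A.14}
$$

*Lower bounds.* Suppose first that $n/b_m\to0$, and fix $t$. For every $\beta$, the preceding estimates show that $\limsup Q_0^m(U<2t)$ is arbitrarily small when $R$ is large. Given $R$, we may take $K$ arbitrarily small, so (A.13) makes the last term of (A.12) arbitrarily small. Hence $\limsup\mathbb P_0(D)\le e^{-t}$. Letting $t\to\infty$ proves the last assertion of the theorem. It also shows that $\pi'\to1$.

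Suppose next that $n\le Kb_m$ along a subsequence, with $K$ fixed. If $\beta>1/2$, then $\pi'\ge\Delta$ stays away from zero by Section A.2. If $\beta\le1/2$, choose $R$ so small that $\gamma\le1$ and $C_2\gamma^{1/2}\le c_2/2$. Take $t=c_2R/2$. By (A.12) and (A.14), $\limsup\mathbb P_0(D)\le e^{-t}<1$ along the subsequence. Hence $\pi'$ does not tend to zero. ∎

### A.4. Proof of Theorem 5.3

In the proof of Lemma A.2, the third condition in (4.2) was applied only to the remainders $h^R$, divided by $C\delta^\beta$. Each remainder is determined by the fit and the true density. Given the fit, at most $\#\mathcal F_m$ such functions can therefore occur at each end.

Restrict the supremum in (4.2) to these functions, and replace $e(k)$ by $\sqrt k$. Each function is bounded by one. By Chebyshev's inequality, the modified condition fails with probability at most $C\,\#\mathcal F_m/T^2$. Thus Lemma A.2(ii) holds on $\mathcal F_m$ with $\varepsilon_2=\delta^\beta\sqrt k$.

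Apply Lemma A.3 with $\mathcal F'=\mathcal F_m$. This gives the bound (A.10) for simulators that are exact on $\mathcal F_m$. Take the largest admissible $\delta\le Rm^{-1/(2\beta+1)}$, and let $m\to\infty$, $R\to0$ and $T\to\infty$ in this order. ∎

### A.5. Proof of Theorem 5.4

It suffices to consider the first output point. Take $h=c_1\delta^\beta\psi(\cdot/\delta)$ as in Section A.2. By (A.7), $s=\int(e^h-1)p_S\asymp\delta^{\beta+1}$. Hence, for small $\delta$,

$$
Q_h(X\le\delta)-Q_0(X\le\delta)=\frac{s\,Q_0(X>\delta)}{1+s}\ge c\delta^{\beta+1}.
$$

Divide the indices of the observations into blocks $\{2^j,\dots,2^{j+1}-1\}$, $j\ge0$. Couple a $P_0$-sequence and a $P_h$-sequence maximally within each block, and independently across blocks. Run the simulator on both sequences with the same randomisation.

The outputs can differ only if the $P_0$-run enters a block on which the two sequences differ. The event $\{N\ge2^j\}$ is independent of block $j$. By (A.8),

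$$
c\le\sum_{j\ge0}\mathbb P_0(N\ge2^j)\;\delta^{-1}\min\{2^j\delta^{1+\alpha},(2^j\delta^{1+\alpha})^{1/2}\}.
$$

Each term tends to zero as $\delta\to0$. Since $1/2\le1/(1+\alpha)\le1$, the $j$th term is at most $\mathbb P_0(N\ge2^j)\,2^{j/(1+\alpha)}$. These bounds are summable if $\mathbb E_0N^{1/(1+\alpha)}<\infty$. Dominated convergence then gives a contradiction. ∎
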